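# A Zeroth-Order Subspace Algorithm for Consensus Optimization with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many function values a network needs to solve a smooth, $\mu$-strongly convex consensus optimization problem in $\mathbb R^d$ with condition number $\kappa$. We show that the answer is governed by the effective dimension $d_e=\sup_x\operatorname{tr}(I-\mu\nabla^2F(x)^{-1})$ of the global objective $F$. We develop SubPro, which alternates a proximal step in a random subspace with a gradient step of size $1/\mu$. SubPro converges globally and linearly to the exact optimum, and reaches accuracy $\varepsilon$ with $(d+d_e^2)\operatorname{polylog}(d\kappa/\varepsilon)$ values per node. For large $\kappa$, methods built on full finite-difference gradients need order $d\,d_e$ values. The Hessian is never estimated, need not be Lipschitz continuous, and may have eigenvectors that vary from point to point. A recursive version needs $(d+d_e\min\{d_e,\sqrt\kappa\})^{1+o(1)}$ values up to logarithmic factors, which matches the lower bound for all $d$, $d_e$ and $\kappa$.

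## I. INTRODUCTION

In consensus optimization, the nodes of a network jointly minimize the sum of their private objectives. When these objectives are simulators or other black boxes, only function values are available, and their number is often the main cost.

Zeroth-order methods that imitate first-order ones need $O(d\sqrt\kappa\ln(1/\varepsilon))$ values [1]. Cutting-plane methods remove the polynomial dependence on $\kappa$ at a price of $\tilde O(d^2)$ values [2]. Recent lower bounds [3], [4] show that the smaller of the two is essentially optimal in the worst case. In particular, Dorn *et al.* [3] prove the bound $\Omega(d\min\{d,\sqrt\kappa\})$ for randomized algorithms. Further progress must therefore exploit the curvature of the objective.

One approach is to estimate the Hessian from function values. Wang, Ou and Lu [5] propose ZoPro, which inserts such estimates into the second-order proximal algorithm SoPro [6]. They prove linear convergence to a neighborhood of the optimum, assuming that the estimates are spectral approximations of the true Hessians. ZO-JADE [7] and FedZeN [8] also estimate curvature. However, even a Hessian of the form $\mu I$ plus a matrix of rank $d_e$ has on the order of $d\,d_e$ free parameters, and it changes as the iterates move.

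A second approach adapts to the spectrum without estimating it. Yue *et al.* [9] report the complexity $\tilde O(\operatorname{tr}(\nabla^2F/\mu)^{1/2})$ for quadratics, with an extension under a Lipschitz Hessian. This bound still grows like $\sqrt\kappa$. Random embeddings [10] are effective when the objective is constant along most directions, which excludes strong convexity.

In this paper, we show that the global, condition-free convergence sought by Hessian estimation can be obtained from far fewer values than the Hessian has parameters. We propose a **sub**space **pro**ximal algorithm, called SubPro, and prove three results.

- SubPro needs $\tilde O(d+d_e^2)$ values per node for every twice continuously differentiable, smooth and strongly convex objective. For $d_e\le\sqrt d$, the whole problem costs about as much as one finite-difference gradient.
- A recursive version adapts to the effective dimension at all curvature scales. For example, $d^{1/3}$ outlying eigenvalues, in directions that depend on the point, do not raise the exponent of the complexity.
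- Together with [3], these bounds determine the minimax complexity as $d+d_e\min\{d_e,\sqrt\kappa\}$, up to logarithmic and subpolynomial factors.

Several ingredients come from earlier work. For regularized linear models with a known data matrix, our basic step is essentially the iterated dual random projection of Zhang *et al.* [11]; see also the iterative Hessian sketch [12] and the analysis in [13]. Our recursion combines accelerated proximal iterations [14] with multilevel sketching, which has been used for linear systems in [15]. Links between Gaussian width and degrees of freedom are familiar for convex cones [16].

What we add is the treatment of a black-box convex function, for which there is no data matrix to sketch. We control the sketch through the Laplacian of a Moreau envelope, so that only pointwise spectral information is needed. We then show that this information survives repeated random restrictions, although the Hessians encountered depend on the sketches.

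Section II states the problem, and Section III constructs SubPro. Section IV gives the complexity results, Section V discusses examples, and Section VI concludes. The proofs are in Section VII.

**Notations and definitions:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf E$ is expectation, and $\xi$ is a standard Gaussian vector. The Gaussian width of a set $T$ is $w(T)=\mathbf E\sup_{y\in T}\langle\xi,y\rangle$. The convex conjugate of $G$ is $G^*$. The symbol $\tilde O$ hides powers of $\ln(d\kappa/\varepsilon)$. For $H\succeq0$ and $t>0$, let
$$\psi_t(H)=\operatorname{tr}\big[H(H+tI)^{-1}\big].$$
This quantity is nondecreasing in $H$, nonincreasing in $t$, and at most $\min\{\operatorname{rank}H,\operatorname{tr}H/t\}$. It is subadditive in $H$, because $\operatorname{tr}[H(H+H'+tI)^{-1}]\le\psi_t(H)$ for $H'\succeq0$.

## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph of diameter $\Delta$. The nodes wish to solve
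$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{i\in\mathcal V}f_i(x).\tag{1}$$
Node $i$ can evaluate $f_i$ exactly and exchange real numbers with its neighbors. As in [5], the nodes share their random directions.

**Assumption 1.** $F$ is twice continuously differentiable and $\mu I\preceq\nabla^2F(x)\preceq LI$ for all $x$, where $\mu>0$. A known point $x^0$ satisfies $\|x^0-x^*\|\le R$, where $x^*$ is the minimizer. The constants $\mu,L,R$ are known.

Write $\kappa=L/\mu$. For $t\ge\mu$, the *effective dimension at scale $t$* is
$$d_e(t)=\sup_x\psi_t\big(\nabla^2F(x)-\mu I\big),$$
and $d_e=d_e(\mu)\le d$. This is the usual number of degrees of freedom of a ridge-regularized model. It is small when, at each point, most Hessian eigenvalues are close to $\mu$.

**Assumption 2.** The nodes know upper bounds $D(t)\ge\max\{1,d_e(t)\}$. We write $D=D(\mu)$.

Given $\varepsilon,\delta\in(0,1)$, an algorithm *solves* (1) if, with probability at least $1-\delta$, all nodes output a common point within distance $\varepsilon R$ of $x^*$. Its cost is the largest number of evaluations made by any node. Throughout,
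$$\Gamma=\frac{3d\kappa}{\varepsilon\delta},\qquad\mathcal L=\ln\Gamma .$$

## III. ALGORITHM DEVELOPMENT

### A. Subspace Proximal Step

Let $\Phi:\mathbb R^n\to\mathbb R$ be $\nu$-strongly convex with minimizer $x_\Phi$. The main case is $\Phi=F$ and $\nu=\mu$.

The long gradient step $w-\nabla\Phi(w)/\nu$ lands exactly on $x_\Phi$ whenever the gradient of $\Phi-\frac\nu2\|\cdot\|^2$ takes the same value at $w$ and at $x_\Phi$. If this gradient varies in few directions, a nearly suitable $w$ can be found in a random subspace of low dimension, even though $w$ may be far from $x_\Phi$.

Accordingly, let $S\in\mathbb R^{n\times b}$ have independent $\mathcal N(0,1/b)$ entries. Given $x$, define
$$\Psi(z)=\Phi(x+Sz)+\frac\nu2\big(\|z\|^2-\|Sz\|^2\big),\qquad z\in\mathbb R^b,\tag{2}$$
$$z^+=\arg\min_z\Psi(z),\qquad w=x+Sz^+,\qquad x^+=w-\frac1\nu\nabla\Phi(w).\tag{3}$$
The negative term in (2) allows long moves within the subspace. If $\nabla^2\Phi=\nu I+H$, then
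$$\nabla^2\Psi(z)=\nu I+S^TH(x+Sz)S,\tag{4}$$
so $\Psi$ is again $\nu$-strongly convex. We call $H$ the *excess Hessian* of $\Phi$.

### B. Zeroth-order Oracle

To evaluate $F$ at a batch of common points, each node evaluates its own $f_i$ there. The results are summed along a breadth-first spanning tree and broadcast back. A batch takes at most $2\Delta$ rounds, and each tree link carries two real numbers per point. All nodes can therefore run identical copies of any algorithm that uses values of $F$.

For a $\Lambda$-smooth function on $\mathbb R^n$, forward differences with step $h$ use $n+1$ values and give the gradient with error at most $\Lambda h\sqrt n/2$. We solve the subproblem (2) by the classical center-of-gravity method in the following form.

**Lemma 1.** *Let $\Psi:\mathbb R^b\to\mathbb R$ be $\nu$-strongly convex and $\Lambda$-smooth, with a minimizer of norm at most $R'$. For $0<\tau\le R'$, a deterministic method finds a point within distance $\tau$ of the minimizer using $O\big(b\ln\frac{2\Lambda R'}{\nu\tau}\big)$ batches of $b+1$ values.*

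*Proof:* See Appendix B.

### C. SubPro Algorithm

Algorithm 1 carries out (3) with these tools. Every subroutine is stopped when its stated budget is exhausted.

---

**Algorithm 1** Subspace Proximal Algorithm (SubPro)

1. **Initialization:** The nodes agree on a rate $\theta\in(0,1)$, a subspace dimension $b$, an iteration count $K$ and a random seed. They set $\rho_0=R$.
2. **for** $k=0,\dots,K-1$ **do**
3. Each node draws the same fresh matrix $S^k\in\mathbb R^{d\times b}$ with independent $\mathcal N(0,1/b)$ entries.
4. The nodes apply Lemma 1 to (2), with $\Phi=F$, $\nu=\mu$, $x=x^k$, $S=S^k$ and
$$\Lambda=9dL,\qquad R'=3\sqrt d\,\kappa\rho_k,\qquad\tau=\frac{\theta\rho_k}{12\sqrt d\,\kappa}.$$
With the result $z^k$, each node sets $w^k=x^k+S^kz^k$.
5. The nodes compute the forward-difference gradient $g^k$ of $F$ at $w^k$ with step $\theta\rho_k/(2\kappa\sqrt d)$.
6. Each node sets $x^{k+1}=w^k-g^k/\mu$ and $\rho_{k+1}=\theta\rho_k$.
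7. **end for**

---

Like ZoPro, SubPro probes the objective along a shared batch of Gaussian directions. It uses them to define a small convex problem, and it forms no Hessian estimate.

## IV. CONVERGENCE ANALYSIS

We begin with the exact step (3).

**Proposition 1.** *There is a universal constant $C_0$ with the following property. Let $\Phi:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, smooth and $\nu$-strongly convex, with excess Hessian $H$. Let $\|x-x_\Phi\|\le\rho$, $\theta\in(0,1)$, $\omega>0$ and $N\ge1$. Suppose that*
$$\mathbf E\,\psi_\nu\big(H(X)\big)\le N,\quad\text{where }X=(\nabla\Phi)^{-1}(\nu\sigma\xi),\quad\sigma=\frac{\theta\rho}{\sqrt N}.\tag{5}$$
*If $b\ge C_0\theta^{-2}(N+\omega)$, then with probability at least $1-3e^{-\omega}$,*
$$\|x^+-x_\Phi\|\le\theta\rho\qquad\text{and}\qquad\|S\|\le3\sqrt n .$$

*Proof:* See Appendix A.

The contraction is global and does not involve the condition number. For $\Phi=F$, condition (5) always holds with $N=D$. This gives the main result.

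**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\theta\in(0,1)$ and set*
$$K=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\theta)}\right\rceil,\qquad b=\left\lceil\frac{4C_0}{\theta^2}\Big(D+\ln\frac{3K}\delta\Big)\right\rceil .$$
*With probability at least $1-\delta$, SubPro satisfies $\|x^k-x^*\|\le\theta^kR$ for all $k\le K$. The number of evaluations per node, and of real numbers sent per link, is*
$$O\Big(K\Big(d+b^2\ln\frac{2d\kappa}\theta\Big)\Big).\tag{6}$$
*The number of communication rounds is $O\big(\Delta Kb\ln(2d\kappa/\theta)\big)$.*

*Proof:* See Appendix B.

With $\theta=1/2$ and constant $\delta$, the cost is $\tilde O(d+D^2)$.

A smaller $\theta$ can remove the logarithms. Fix $c\in(0,1/2)$ and suppose that $D\le d^{1/2-c}$, $\kappa\le\exp(d^c)$, $\varepsilon\ge d^{-O(1)}$ and $\delta=1/3$. Taking $\theta=d^{-c/4}$ gives $K=O(1)$, and (6) becomes $O(d)$.

Next, we treat objectives for which $d_e$ is large but $d_e(t)$ decreases with $t$. By (4), the subproblem has the same form as the original problem. We can raise its modulus of strong convexity by accelerated proximal iterations and then sketch again, in a dimension suited to the new modulus. Appendix C describes this recursion.

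**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix an integer $\ell\ge1$ and $\bar\nu\in(\mu,dL]$, and let*
$$W=d+\max_{\mu\le t\le\bar\nu}\sqrt{t/\mu}\;D(t)+\sqrt{\bar\nu/\mu}\;D(\bar\nu)^2.\tag{7}$$
*Recursive SubPro solves (1) with at most $C_\ell\,W^{1+1/\ell}\mathcal L^{2\ell+4}$ evaluations per node, where $C_\ell$ depends only on $\ell$.*

*Proof:* See Appendix C.

Finally, we show that these bounds are nearly optimal. The lower bounds below follow directly from [3]; the new content is that they can be attained.

**Theorem 3.** *Let $1\le D\le d$, $\kappa\ge1$, $\varepsilon\le\min\{1/4,1/D\}$ and $\delta=1/3$. Let $T^*$ be the least cost at which an algorithm solves every instance of (1) satisfying Assumption 1 and $d_e\le D$. Put*
$$Q=d+D\min\{D,\sqrt\kappa\}.$$
*There is a universal constant $c>0$ such that, for every $\ell\ge1$,*
$$cQ\le T^*\le C_\ell\,Q^{1+1/\ell}\mathcal L^{2\ell+4}.$$
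*If $\kappa\ge D^2$, then $T^*=O(Q\mathcal L^3)$. Moreover, an algorithm whose oracle returns the value and the full gradient of $F$ needs $\Omega(\min\{D,\sqrt\kappa\})$ oracle calls.*

*Proof:* See Appendix D.

Consequently, a method that spends $d$ values on each of its oracle calls needs $\Omega(d\min\{D,\sqrt\kappa\})$ values. For $D=\sqrt d$ and $\kappa\ge d$, this is $\Omega(d^{3/2})$, whereas SubPro needs $\tilde O(d)$.

## V. EXAMPLES AND COMPARISONS

The comparisons in this section are analytical.

### A. Regularized Logistic Regression

Consider the model used in the experiments of [5], with $q$ samples in the whole network:
$$F(x)=\frac\mu2\|x\|^2+\sum_{l=1}^q\ln\big(1+e^{-v_la_l^Tx}\big),\qquad v_l\in\{-1,1\}.$$
Its excess Hessian is at most $B=\frac14\sum_la_la_l^T$, so $d_e\le\psi_\mu(B)\le q$. The table shows the resulting bounds for $q\le d$, without logarithmic factors.

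| Method | Values per node |
|---|---|
| Accelerated random search [1] | $d\sqrt\kappa$ |
| Cutting planes [2] | $d^2$ |
| Trace bound of [9], for the quadratic analogue | $d+q\sqrt\kappa$ |
| Learning the span of the samples first | $dq$ |
| SubPro | $d+q^2$ |

Low rank is not required. If the $j$-th eigenvalue of $B$ is at most $Lj^{-\alpha}$ with $\alpha>1$, then $d_e=O(\kappa^{1/\alpha})$ and SubPro needs $\tilde O(d+\kappa^{2/\alpha})$ values. For $\alpha>4$, this improves on the $\tilde O(d+\sqrt\kappa)$ of [9] even for quadratics.

### B. Outlying Eigenvalues in Varying Directions

Suppose that, at every point, all but $s$ eigenvalues of $\nabla^2F$ are at most $\kappa_0\mu$, where $1\le s<d$ and $1\le\kappa_0\le\kappa$. We may take $D(t)=\min\{d,\ s+d\kappa_0\mu/t\}$. With $\bar\nu=\mu\kappa_0d/s$, (7) gives
$$W=O\big(\sqrt{\kappa_0}\,(d+s^{3/2}d^{1/2})\big).$$
For $s\le d^{1/3}$, this is $O(d\sqrt{\kappa_0})$. When $\kappa_0\le d^2$, that is the cost of the problem with no outliers at all [3]. The size of the outliers enters only through $\mathcal L$.

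A pointwise condition is much weaker than a fixed matrix bound. Let $F(x)=\frac\mu2\|x\|^2+h(\|x\|)$, where $h$ is convex and twice continuously differentiable, vanishes on $[0,1]$, and has $h'\le\mu/d$ and $\max h''=L-\mu$. Then $d_e\le2$. Yet every fixed matrix dominating all the Hessians of $F$ dominates $LI$.

## VI. CONCLUSION

We have determined the zeroth-order complexity of smooth, strongly convex consensus optimization in terms of dimension, effective dimension and condition number, up to logarithmic and subpolynomial factors. For ill-conditioned problems, it is $d+d_e^2$ up to logarithms, and it is attained without estimating the Hessian.

The results concern exact function values and count evaluations rather than arithmetic. The center-of-gravity subroutine was chosen for its short analysis, and the aggregation uses a spanning tree. We do not know whether (7) is tight for every profile $D(t)$, or whether the factor $Q^{1/\ell}$ can be removed when $\kappa<D^2$.

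## VII. APPENDIX

### A. Proof of Proposition 1

We use the matrix deviation inequality [17]. For a bounded set $T\subset\mathbb R^n$, with probability at least $1-2e^{-\omega}$,
$$\sup_{y\in T}\big|\|S^Ty\|-\|y\|\big|\le\frac C{\sqrt b}\Big(w(T)+\sqrt\omega\,\sup_{y\in T}\|y\|\Big),\tag{8}$$
where $C$ is universal. We also use the standard bound $\sqrt b\,\|S\|\le\sqrt n+\sqrt b+\sqrt{2\omega}$, which holds with probability at least $1-e^{-\omega}$. It gives $\|S\|\le3\sqrt n$ when $b\ge2\omega$.

By translating and scaling, assume that $x_\Phi=0$, $\Phi(0)=0$ and $\nu=1$. Then $G=\Phi-\frac12\|\cdot\|^2$ is convex, with $G(0)=0$ and $\nabla G(0)=0$. Hence $G\ge0$, $G^*\ge0$ and $G^*(0)=0$.

*Step 1: a deterministic inequality.* Put $v=\nabla G(w)=-x^+$. The condition $\nabla\Psi(z^+)=0$ reads $z^+=-S^T(v+x)$, so $w=x-SS^T(v+x)$. Since $G^*(v)=\langle v,w\rangle-G(w)\le\langle v,w\rangle$, we obtain
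$$G^*(v)+\|S^Tv\|^2\le\langle v,(I-SS^T)x\rangle.\tag{9}$$

*Step 2: a width bound.* Let $a=\theta\rho$ and
$$\mathcal K=\{u:\ G^*(u)+\|u\|^2\le a^2\}.$$
This set does not depend on $S$. Consider the Moreau envelope
$$M(y)=\min_p\Big\{G(p)+\tfrac12\|p-y\|^2\Big\}.$$
It is convex, with $M(0)=0$ and $\nabla M(y)=y-(\nabla\Phi)^{-1}(y)$. By the inverse function theorem,
$$\operatorname{tr}\nabla^2M(y)=\psi_1\big(H((\nabla\Phi)^{-1}(y))\big).$$
Convexity gives $M(y)\le\langle\nabla M(y),y\rangle$. Gaussian integration by parts and (5) then yield
$$\mathbf EM(\sigma\xi)\le\sigma^2\,\mathbf E\operatorname{tr}\nabla^2M(\sigma\xi)\le\sigma^2N=a^2 .$$
Inserting $G(p)\ge\langle u,p\rangle-G^*(u)$ in the definition of $M$ gives
$$M(y)\ge\langle u,y\rangle-G^*(u)-\tfrac12\|u\|^2 .$$
Thus $\sigma\langle\xi,u\rangle\le M(\sigma\xi)+a^2$ for all $u\in\mathcal K$, and therefore
$$w(\mathcal K)\le2a^2/\sigma=2a\sqrt N .$$

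*Step 3: contraction.* Apply (8) to
$$T=\{u/a+jx/\rho:\ u\in\mathcal K,\ j\in\{-1,0,1\}\}.$$
This set lies in the ball of radius 2 and has width at most $3\sqrt N$. For $C_0$ large enough, the right side of (8) is at most $\theta/10$. Then $|y^T(I-SS^T)y|\le\theta/2$ on $T$. Taking $j=0$, and polarizing with $j=\pm1$, we get for all $u\in\mathcal K$
$$|u^T(I-SS^T)u|\le\frac{a^2}2,\qquad|u^T(I-SS^T)x|\le\frac{\theta a\rho}4=\frac{a^2}4.\tag{10}$$

Suppose that $v\notin\mathcal K$. The function $\lambda\mapsto G^*(\lambda v)+\|\lambda v\|^2$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous there. So some $u=\lambda v$ with $0<\lambda<1$ satisfies $G^*(u)+\|u\|^2=a^2$. By convexity and (9),
$$G^*(u)+\|S^Tu\|^2\le\lambda\big(G^*(v)+\|S^Tv\|^2\big)\le\langle u,(I-SS^T)x\rangle .$$
Combining this with (10) gives
$$a^2\le u^T(I-SS^T)u+u^T(I-SS^T)x\le\tfrac34a^2,$$
a contradiction. Hence $v\in\mathcal K$, and $\|x^+\|=\|v\|\le\theta\rho$. ∎

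### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $z^*$ be the minimizer, and start with the ball of radius $2R'$ about the origin. At the centroid $c$ of the current body, compute a forward-difference gradient $g$ with error at most $\eta=\nu^2\tau^2/(32\Lambda R')$. Note that $\eta\le\nu\tau/32$.

If $\|g\|\le\frac34\nu\tau$, return $c$. In this case $\|\nabla\Psi(c)\|\le\nu\tau$, so $\|c-z^*\|\le\tau$.

Otherwise, intersect the body with $\{z:\langle g,c-z\rangle\ge0\}$. In this case $\gamma=\|\nabla\Psi(c)\|\ge\nu\tau/2$. Co-coercivity gives $\langle\nabla\Psi(c),c-z^*\rangle\ge\gamma^2/\Lambda$. Hence every $z$ with $\|z-z^*\|\le\nu\tau/(4\Lambda)$ satisfies
$$\langle g,c-z\rangle\ge\frac{\gamma^2}\Lambda-\frac{\gamma\nu\tau}{4\Lambda}-4R'\eta\ge\frac{\gamma^2}{2\Lambda}-\frac{\nu^2\tau^2}{8\Lambda}\ge0 .$$
This small ball is therefore never cut. By Grünbaum's theorem [18], each cut through the centroid multiplies the volume by at most $1-1/e$. So the method stops after $O\big(b\ln\frac{8\Lambda R'}{\nu\tau}\big)$ steps. ∎

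*Proof of Theorem 1.* Suppose that $\|x^k-x^*\|\le\rho_k$. Apply Proposition 1 with $N=D$, $\omega=\ln(3K/\delta)$ and rate $\theta/2$. Except with conditional probability $\delta/K$, we have $\|S^k\|\le3\sqrt d$, and the exact step satisfies $\|x^+-x^*\|\le\theta\rho_k/2$.

On this event, $\Psi$ is $9dL$-smooth and
$$\|z^+\|\le\frac{\|\nabla\Psi(0)\|}\mu=\frac{\|(S^k)^T\nabla F(x^k)\|}\mu\le3\sqrt d\,\kappa\rho_k .$$
Thus Lemma 1 applies with the parameters of line 4, and $\|w^k-w\|\le\theta\rho_k/(4\kappa)$.

The map $w\mapsto w-\nabla F(w)/\mu$ is $\kappa$-Lipschitz, and $\|g^k-\nabla F(w^k)\|\le\mu\theta\rho_k/4$. Hence $\|x^{k+1}-x^+\|\le\theta\rho_k/2$, and $\|x^{k+1}-x^*\|\le\rho_{k+1}$. Induction and a union bound prove the convergence claim.

Line 4 uses $O(b\ln(2d\kappa/\theta))$ batches of $b+1$ values. Line 5 uses one batch of $d+1$ values. The stated costs follow. ∎

This proof applies unchanged to any $\Phi$ for which (5) holds at each iteration, and to any subproblem solver that reaches the accuracy of line 4.

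### C. Proof of Theorem 2

Normalize so that $x^0=0$, $R=1$ and $\mu=1$. Put $r=\bar\nu^{1/\ell}$ and $\nu_i=r^i$ for $0\le i\le\ell$. We first record a standard form of accelerated proximal iteration.

**Lemma 2.** *Let $\Psi$ be $\nu$-strongly convex with a minimizer $z^*$ of norm at most $R'$, and let $0<\tau\le R'$. A point within distance $\tau$ of $z^*$ can be found by minimizing $O(\sqrt r\ln(2rR'/\tau))$ functions of the form*
$$\Psi+\tfrac{(r-1)\nu}2\|\cdot-c\|^2,$$
*each to within distance $\tau/(8r)$. Their minimizers have norm at most $7\sqrt r\,R'$.*

*Proof:* Let $\phi(c)$ be the minimum value of the displayed function. Then $\phi$ has minimizer $z^*$, is $\beta$-smooth with $\beta=(r-1)\nu$, and is $(\beta/r)$-strongly convex. Its gradient step of size $1/\beta$ from $c$ is the minimizer of the displayed function.

Run Nesterov's method on $\phi$ from $z_{-1}=z_0=0$. It sets $c_k=z_k+\frac{\sqrt r-1}{\sqrt r+1}(z_k-z_{k-1})$ and takes $z_{k+1}$ to be the gradient step from $c_k$. From any state, an exact step multiplies the potential
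$$V_k=\phi(z_k)-\phi(z^*)+\frac\beta{2r}\big\|z_{k-1}+\sqrt r(z_k-z_{k-1})-z^*\big\|^2$$
by at most $1-r^{-1/2}$ [19].

The function $\sqrt{\phi-\phi(z^*)}$ is $\sqrt{\beta/2}$-Lipschitz, so $\sqrt{V_k}$ is $\sqrt\beta$-Lipschitz in $z_k$. Also, $V_0\le\beta R'^2$. With errors of size $\tau/(8r)$ in each step, summing a geometric series gives
$$\|z_k-z^*\|\le\sqrt{\frac{2rV_k}\beta}\le\sqrt{2r}\,e^{-k/(2\sqrt r)}R'+\frac\tau2 .$$
This proves the iteration bound. It also gives $\|z_k-z^*\|\le2\sqrt rR'$, and so $\|c_k-z^*\|\le6\sqrt rR'$. The proximal map is nonexpansive and fixes $z^*$, which proves the last claim. ∎

**The recursion.** A *task of level $i$* asks for an approximate minimizer of a function $\Phi$ on $\mathbb R^n$, $n\le d$, with Hessian $\nu_iI+H$ and $H\succeq0$. It comes with a smoothness bound, a bound on the norm of the minimizer, and a target distance. Problem (1) is the task of level 0.

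To solve a task of level $i$, run Algorithm 1 on $\Phi$ from the origin, with modulus $\nu_i$, rate $\theta=1/2$ and a subspace dimension $b_i$ fixed below. The subproblem $\Psi$ of line 4 is handled as follows.

- If $i=\ell$, it is solved by Lemma 1.
- If $i<\ell$, it is solved by Lemma 2. This creates tasks of level $i+1$ with the same excess Hessian as $\Psi$.

If $b_i\ge n$, no sketch is drawn, and $\Phi$ itself is passed to the appropriate lemma. At every level, one function value costs one value of $F$.

The difficulty is to verify (5) at the deeper levels. In (4), the matrix $H(x+Sz)$ depends on $S$, so a bound for every $z$ need not be inherited. We show that an exponential average is inherited.

Define the probability density
$$\pi_n(y)=Z_n^{-1}(1+\|y\|)^{-2n}\qquad\text{on }\mathbb R^n .$$
In polar coordinates, $Z_n=nv_n\mathrm B(n,n)\le6$, where $v_n$ is the volume of the unit ball and $\mathrm B$ is the beta function. For $0<p\le1$ and $q\ge1$, call a continuous field $H\succeq0$ on $\mathbb R^n$ *$(p,q)$-regular* if
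$$\int e^{pn\,\psi_t(H(y))}\pi_n(y)\,dy\le e^{qn(D(t)+\mathcal L)}\qquad\text{for }t=\nu_0,\dots,\nu_\ell.\tag{11}$$
The excess Hessian of $F$ is $(1,1)$-regular.

**Lemma 3.** *Let $H$ be $(p,q)$-regular on $\mathbb R^n$, and let $b\le n\le d$, $\|x\|\le\Gamma^C$ and $A\ge1$. With probability at least $1-(\ell+1)\Gamma^{-A}$, the field $H'(z)=S^TH(x+Sz)S$ is $(p/16,q')$-regular on $\mathbb R^b$. Here $q'$ depends only on $q$, $C$ and $A$.*

*Proof:* Fix $t$ and $z\ne0$. Choose an orthonormal basis of $\mathbb R^b$ that starts with $z/\|z\|$. The point $Y=x+Sz$ then depends only on the first column of $S$, and is independent of the remaining columns $\tilde S$.

Let $h_j$ be the eigenvalues of $H(Y)$. The matrices $S^THS$ and $H^{1/2}SS^TH^{1/2}$ have the same nonzero eigenvalues. By subadditivity, we can separate first the leading column of $S$ and then the eigenvalues above $t$:
$$\psi_t(H'(z))\le1+\psi_t(\tilde S^TH(Y)\tilde S)\le1+\#\{j:h_j>t\}+\frac1b\sum_{h_j\le t}\frac{h_j}t\chi_j .$$
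Given $Y$, the $\chi_j$ are independent chi-squared variables with $b-1$ degrees of freedom.

Put $\alpha=p/16$. We have $\mathbf Ee^{u\chi_j}\le e^{2bu}$ for $0\le u\le1/4$, and $\sum_j\min\{1,h_j/t\}\le2\psi_t(H(Y))$. Hence
$$\mathbf E\big[e^{\alpha b\,\psi_t(H'(z))}\,\big|\,Y\big]\le e^{\alpha b}\,e^{(pb/4)\,\psi_t(H(Y))}.\tag{12}$$

The vector $Y$ is Gaussian with mean $x$ and covariance $\varsigma^2I$, where $\varsigma=\|z\|/\sqrt b$. For $u=\|y-x\|/\varsigma$,
$$1+\|y\|\le(1+\|x\|)(1+\varsigma)(1+u),\qquad(1+u)^{2n}e^{-u^2/2}\le(4n)^n .$$
So the density of $Y$ is at most $\pi_n$ times
$$\Big[24\,n^{3/2}(1+\|x\|)^2\,\frac{(1+\|z\|)^2}{\|z\|}\Big]^n\le\Big[\Gamma^{C'}\frac{(1+\|z\|)^2}{\|z\|}\Big]^n,$$
where $C'$ depends only on $C$. Jensen's inequality with exponent $b/(4n)\le1$, followed by (11), gives
$$\mathbf Ee^{(pb/4)\psi_t(H(Y))}\le\Big[\Gamma^{C'}\frac{(1+\|z\|)^2}{\|z\|}\Big]^{b/4}e^{qb(D(t)+\mathcal L)/4}.\tag{13}$$

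In polar coordinates,
$$\int\Big[\frac{(1+\|z\|)^2}{\|z\|}\Big]^{b/4}\pi_b(z)\,dz=\frac{\mathrm B(3b/4,3b/4)}{\mathrm B(b,b)}\le6^b,$$
because the numerator is below 2 and the denominator is at least $\frac12(3/16)^{b-1}$. Combining (12) and (13) with Fubini's theorem, we obtain
$$\mathbf E\int e^{\alpha b\,\psi_t(H'(z))}\pi_b(z)\,dz\le e^{q''b(D(t)+\mathcal L)},$$
where $q''$ depends only on $q$ and $C$. Markov's inequality and a union bound over $t$ prove the claim with $q'=q''+A$. ∎

**Lemma 4.** *Let $\Phi$ be a function of level $i$ on $\mathbb R^n$ with a $(p,q)$-regular excess Hessian $H$. Suppose that its smoothness constant $\Lambda$, the norm $\|x_\Phi\|$, and the numbers $\sigma$ and $1/\sigma$ are at most $\Gamma^C$. Then $X=(\nabla\Phi)^{-1}(\nu_i\sigma\xi)$ satisfies*
$$\mathbf E\,\psi_{\nu_i}(H(X))\le C'(D(\nu_i)+\mathcal L),$$
*where $C'$ depends only on $p$, $q$ and $C$.*

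*Proof:* By a change of variables, the density of $X$ is at most $(\Lambda/(\nu_i\sigma))^n$. Strong convexity gives $\|X\|\le\|x_\Phi\|+\sigma\|\xi\|$. Therefore, the relative entropy of $X$ with respect to $\pi_n$ satisfies
$$\mathrm{KL}\le n\ln\frac\Lambda{\nu_i\sigma}+\ln6+2n\ln\big(1+\|x_\Phi\|+\sigma\sqrt n\big)\le C''n\mathcal L .$$
Apply the entropy inequality $\mathbf E\varphi(X)\le\mathrm{KL}+\ln\int e^\varphi\pi_n$ to $\varphi=pn\,\psi_{\nu_i}(H)$, and use (11). ∎

**Choice of constants.** From now on, constants may depend on $\ell$. We fix them in the following order.

1. The parameters of a child task are computed from those of its parent by line 4 and Lemma 2. These formulas do not involve the $b_i$, and $n,r\le\Gamma$. By induction on the level, there is a constant $C$ such that all smoothness bounds, all radius bounds, and the reciprocals of all target distances are at most $\Gamma^C$.

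2. Each task therefore takes $O(\mathcal L)$ iterations, and each iteration creates $O(\sqrt r\mathcal L)$ tasks. There are $O(\mathcal L^{2i}\sqrt{\nu_i})$ tasks of level $i$, and the total number of sketches is at most a fixed power of $\Gamma$. Choose $A$ so that $(\ell+4)\Gamma^{-A}$ times this number is at most $\delta$.

3. Starting from $(p_0,q_0)=(1,1)$, define $(p_{i+1},q_{i+1})$ by Lemma 3, for iterates of norm at most $2\Gamma^C$. We take the $q_i$ nondecreasing, so that regularity is also preserved when a sketch is skipped.

4. Let $N_i=O(D(\nu_i)+\mathcal L)$, with $N_i\ge1$, be the bound of Lemma 4 for $(p_i,q_i)$-regular fields and all $\sigma\in[\Gamma^{-C}/(4\sqrt d),\Gamma^C]$. Set $b_i=\lceil16C_0(N_i+A\mathcal L)\rceil$, where we may assume $C_0\ge1$.

**Correctness.** Say that a sketch *fails* if it violates the conclusion of Lemma 3, or that of Proposition 1 with rate $1/4$ and $\omega=A\mathcal L$. Consider the sketches in the order in which they are drawn.

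Before the first failure, the proof of Theorem 1 and Lemma 2 show that all stated radius and smoothness bounds are valid, and that all completed tasks have met their targets. In addition, every task of level $i$ has a $(p_i,q_i)$-regular excess Hessian.

A sketch is drawn only if $N_i\le b_i<d$. Hence the scale $\sigma=\rho_k/(4\sqrt{N_i})$ lies in the range of item 4, and (5) holds with $N=N_i$. The new sketch is independent of the current task and iterate, so it fails with conditional probability at most $(\ell+4)\Gamma^{-A}$. By item 2, no sketch fails with probability at least $1-\delta$.

**Cost.** The gradients of level 0 cost $O(d\mathcal L)$ values. A task of level $i\ge1$ has dimension at most $b_{i-1}=O(D(\nu_{i-1})\mathcal L)$ and computes $O(\mathcal L)$ gradients. Thus the gradients of level $i$ cost in total
$$O\big(\mathcal L^{2i+2}\sqrt r\,\sqrt{\nu_{i-1}}\,D(\nu_{i-1})\big)=O\big(\mathcal L^{2i+2}\sqrt r\,W\big).$$
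Each task of level $\ell$ calls Lemma 1 $O(\mathcal L)$ times, at a cost of $O(b_\ell^2\mathcal L)$ per call. These calls cost $O(\mathcal L^{2\ell+4}\sqrt{\bar\nu}\,D(\bar\nu)^2)$ in total. Finally, $\sqrt{\bar\nu}\le W$ gives $\sqrt r\le W^{1/\ell}$, and the theorem follows. ∎

### D. Proof of Theorem 3

*Upper bound.* If $\kappa\ge D^2$, Theorem 1 with $\theta=1/2$ gives $T^*=O((d+D^2)\mathcal L^3)$.

Now suppose that $\kappa<D^2$. Every excess eigenvalue $h$ satisfies $h+\mu\le L$, so $h\le L\,h/(h+\mu)$. Hence the excess Hessian has trace at most $LD$. We may therefore take
$$D(t)=\max\{1,\min\{D,LD/t\}\}.$$
With $\bar\nu=DL$, we have $D(\bar\nu)=1$ and $W\le d+2D\sqrt\kappa$. Theorem 2 completes the upper bound.

*Lower bound.* We use [3, Corollary 2.4], which states the following. Let $0<\epsilon'\le LR^2/32$. Suppose that a randomized algorithm finds, with probability at least $2/3$, a point with objective error at most $\epsilon'$ for every $\mu$-strongly convex, $L$-smooth quadratic on $\mathbb R^n$ whose minimizer has norm at most $R$. Then it needs at least
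$$\max\Big\{\frac{5n}{16},\ \frac n{4096}\min\Big\{n,\sqrt{L/\mu},\sqrt{LR^2/\epsilon'}\Big\}\Big\}\tag{14}$$
exact function values.

Give all nodes but one a known function. An evaluation by the remaining node is then equivalent to an evaluation of $F$. A point within distance $\varepsilon R$ of $x^*$ has objective error at most $\epsilon'=L\varepsilon^2R^2/2\le LR^2/32$.

First, apply (14) with $n=d$ and with $\mu$ in place of $L$. These quadratics have $d_e=0$, so $T^*\ge5d/16$.

Second, let $n=\lfloor D\rfloor$. Extend a quadratic $f$ on $\mathbb R^n$ by $F(x',x'')=f(x')+\frac\mu2\|x''\|^2$. Then $d_e\le n\le D$. Since $\sqrt{LR^2/\epsilon'}\ge D$, (14) gives
$$T^*\ge\frac{n\min\{n,\sqrt\kappa\}}{4096}.$$
The two bounds together give $T^*\ge cQ$.

For the second family, the value and the full gradient of $F$ at any point are determined by $2n+1$ values of $f$, using central differences. Dividing the last bound by $2n+1$ proves the claim about gradient oracles. ∎
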